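\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\Lcon}{L_{\mathrm{con}}}
\newcommand{\Lkm}{L_{\mathrm{km}}}
\newcommand{\Disc}{\mathrm{Disc}}
\newcommand{\lc}{\lambda_{\mathrm{c}}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\title{The Hidden K of the Relaxed K-Means Loss:\\ Sharp Thresholds and Cluster Counts in Contrastive Learning}
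\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxed k-means loss of \citet{wang2026} is a truncated pairwise distance that is added to a contrastive loss to lower the internal discrepancy. By design, it involves neither centers nor a number of clusters. We ask how many clusters it produces. We consider unrestricted encoders and positive pairs that share a continuous content, so that the data prescribe no clusters. Every minimizer of the regularized InfoNCE loss then takes finitely many values. Our main result is that a constant fraction of the data splits into $\Theta(d^j)$ clusters, where $d$ is the representation dimension and $j$ is an \emph{integer} determined by the regularization weight. Below a condensation threshold, the exponent jumps at explicit weights given by the odd-order Taylor remainders of the InfoNCE kernel. This holds for infinitely many negatives, and for $k$ negatives once $k\ge2^{2j+1}e^{R^2}$, where $R$ is the representation norm. To match the thresholds exactly, we construct spherical designs made of $\Theta(d^j)$ nearly orthogonal clusters. As consequences, at low temperature the count drops from $d^{\Omega(R^2)}$ directly to one, and the internal discrepancy remains asymptotically maximal up to condensation. For the spectral contrastive loss, there are exactly $d$ clusters below a critical weight and one above it.
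\end{abstract}

\section{Introduction}
Contrastive learning trains an encoder from pairs of related views \citep{oord2018,chen2020}. When the two views can be aligned perfectly and negatives are plentiful, the InfoNCE loss spreads the representations uniformly over the sphere \citep{wangisola2020}. Downstream classification, on the other hand, benefits from representations that are grouped tightly by class.

\citet{wang2026} quantify this tension by the \emph{internal discrepancy}, and bound a downstream risk by the contrastive loss plus a multiple of it. To lower the discrepancy without labels, they first consider a k-means penalty. They set it aside, partly because it needs the number of clusters in advance, and instead penalize the truncated distance $\min\{\|f(x)-f(x')\|,\tau\}$ over all pairs. In their experiments this \emph{relaxed k-means loss} helps at moderate weights $\lambda$ and harms accuracy at large ones. Removing the number of clusters from the objective leaves it to be set implicitly, which raises three questions:
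\begin{enumerate}
\item \textit{Does the relaxed k-means loss create cluster centers?}
\item \textit{How many clusters does it choose, and how does this number depend on the weight, the temperature and the dimension?}
\item \textit{When are the clusters coarse enough to lower the internal discrepancy?}
\end{enumerate}

We answer these questions in a setting where the data favor no particular number of clusters, so that the answer is a property of the objective. One might expect the count to vary smoothly with $\lambda$, say as a power of $1/\lambda$. In high dimension it follows a staircase. There are thresholds $\lambda_0>\lambda_1>\cdots$ and a condensation threshold $\lc\le\lambda_0$ such that, informally,
\[
\text{number of clusters}=
\begin{cases}
\Theta(d^j),&\lambda_j<\lambda<\min\{\lambda_{j-1},\lc\},\\
\Theta(1),&\lambda>\lc.
\end{cases}
\]
For infinitely many negatives, inverse temperature $\beta$ and small $\tau$, the thresholds are tails of the exponential series: $\tau\lambda_j=\sum_{n\ge2j+2}\beta^n/n!$.

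The mechanism is as follows. Grouping the data into $N$ equal clusters saves about $\lambda\tau/N$ in the penalty. For generically placed clusters, the term of degree $n$ in the InfoNCE kernel charges about $\beta^n/(n!N)$. With $N$ of order $d^j$, however, the clusters can be placed so that no polynomial of degree at most $2j+1$ detects them, and only the tail of the series is charged. The objective selects the smallest $j$ at which the saving exceeds this tail.

Our main contributions are as follows:
\begin{itemize}
\item We show that every minimizer takes finitely many values, with a separation that does not depend on the dimension (Theorem~\ref{thm:finite}).
\item We determine the order of the cluster count for all minimizers and near-minimizers, together with the exact weights at which its exponent changes (Theorem~\ref{thm:main}).
\item We construct spherical designs of strength $2j+1$ whose pair statistics are those of $\Theta(d^j)$ nearly orthogonal clusters (Theorem~\ref{thm:design}). This is what makes the thresholds sharp.
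\item We derive consequences for the temperature and the internal discrepancy, and solve the same problem for the spectral contrastive loss (Section~\ref{sec:behaviors}).
\end{itemize}

\section{Preliminaries}
\paragraph{Notation.}
Let $\gD$ be the data distribution and $(x,x^+)$ a positive pair with $x\sim\gD$. We optimize over all measurable $f:\mathcal X\to\mathbb R^d$ with $\|f(x)\|=R$. Write $u(x)=f(x)/R\in\Sph$, let $\beta=R^2$ be the inverse temperature, and let $\mu_f$ be the law of $u(x)$. The uniform law on $\Sph$ is $\sigma$. For a probability measure $\mu$ on $\Sph$ and a function $\varphi$ on $[-1,1]$, put
\[
\av{\varphi}{\mu}=\iint\varphi(u^\top v)\,d\mu(u)\,d\mu(v).
\]
Asymptotic notation refers to $d\to\infty$ unless stated otherwise. Constants may depend on all fixed parameters, but never on $d$, $f$ or $\mu$.

\paragraph{Contrastive Learning.}
With $k$ negatives drawn independently from $\gD$, the InfoNCE loss, shifted by a constant, is
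\[
\Lcon(f)=\E\log\Bigl[1+\sum_{i=1}^ke^{f(x)^\top(f(x_i^-)-f(x^+))}\Bigr]-\log(1+ke^{-\beta}).
\]
We also allow its limit $k=\infty$, namely $\E[\beta-f(x)^\top f(x^+)]+\E_x\log\E_{x^-}e^{f(x)^\top f(x^-)}$.

\paragraph{The Relaxed K-Means Loss.}
Fix $0<\tau<\sqrt2$ and $\lambda>0$. The population form of the loss of \citet{wang2026}, and the objective that we study, are
\[
\Lkm(f)=\E_{x,x'\sim\gD}\min\{\|u(x)-u(x')\|,\tau\},\qquad J(f)=\Lcon(f)+\lambda\Lkm(f),
\]
where $x$ and $x'$ are independent. Using $f$ in place of $u$ only rescales $\lambda$ and $\tau$. Define
\[
\kappa(t)=\bigl(\tau-\sqrt{2-2t}\bigr)_+,\qquad t_\tau=1-\tau^2/2>0.
\]
Then $\Lkm(f)=\tau-\av{\kappa}{\mu_f}$, and $\kappa$ vanishes on $[-1,t_\tau]$.

\paragraph{Positive Pairs.}
The following assumption is in force throughout.
\begin{assumption}[Continuous Content]\label{ass:content}
There is a measurable $z:\mathcal X\to[0,1]$ such that $z(x)$ is uniformly distributed and $z(x^+)=z(x)$ almost surely.
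\end{assumption}
Any atomless Euclidean variable that the augmentations preserve can be recoded as such a $z$. The assumption therefore covers $x^+=x$ for continuous data and the content--style model of \citet{vonkugelgen2021}. It is the continuous version of the disjoint augmentations of \citet{saunshi2022}.

For finite $k$, let $\ell(t_1,\ldots,t_k)=\log\frac{e^\beta+\sum_ie^{\beta t_i}}{e^\beta+k}$. For a probability measure $\pi$ on $[-1,1]$, let $F(\pi)=\int\ell\,d\pi^{\otimes k}$ if $k<\infty$, and $F(\pi)=\log\int e^{\beta t}d\pi$ if $k=\infty$. With $\mu^u$ the law of $u^\top v$ under $v\sim\mu$, set
\[
U(\mu)=\int F(\mu^u)\,d\mu(u),\qquad I(\mu)=U(\mu)-\lambda\av{\kappa}{\mu}.
\]
\begin{lemma}\label{lem:reduction}
We have $J(f)\ge I(\mu_f)+\lambda\tau$ and $\min J=\min I+\lambda\tau$, and both minima are attained. A representation minimizes $J$ if and only if $f(x^+)=f(x)$ almost surely and $\mu_f$ minimizes $I$.
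\end{lemma}

\section{Cluster Counts for the Relaxed K-Means Loss}
We first show that centers emerge, then count the clusters, and finally state the construction behind the count. All proofs are in Appendix~\ref{app:proofs}.

\subsection{The Emergence of Centers}
Near distance zero, the penalty attracts at first order, while InfoNCE repels only at second order. This forces discreteness at every positive weight.

\begin{theorem}[Finitely Many Centers]\label{thm:finite}
Let $1\le k\le\infty$ and $\Lambda=\frac12\beta(1+2\beta)e^{2\beta}$. For every minimizer $f$ of $J$, the support of $\mu_f$ is finite, and its points are at mutual distance at least $\min\{\tau,\lambda/\Lambda\}$.
\end{theorem}

The size of the support is sensitive to centers of negligible mass. We therefore count the clusters that carry a given share of the data, at the scale $\tau$ set by the loss.

\begin{definition}[Cluster Count]
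For $\alpha\in(0,1]$, let $K_\alpha(f)$ be the least number of open balls of radius $\tau$, centered on $\Sph$, whose union has $\mu_f$-measure at least $\alpha$. Let $p_f(u)=\mu_f\{v:\|u-v\|<\tau\}$ be the mass of the ball around $u$.
\end{definition}

For the uniform law, $K_\alpha$ is exponential in $d$.

\subsection{Sharp Thresholds for the Cluster Count}
The cost of a close pair is governed by the kernel
\[
\psi(t)=k\log\Bigl(1+\frac{e^{\beta t}-1}{e^\beta+k}\Bigr)\quad(k<\infty),\qquad
\psi(t)=e^{\beta t}-1\quad(k=\infty).
\]
Let $a_n=\psi^{(n)}(0)/n!$, and let $T_n(t)=\psi(t)-\sum_{i=1}^na_it^i$ be the Taylor remainder. Define
\begin{equation}\label{eq:thresholds}
\lambda_j=\inf_{t_\tau<t\le1}\frac{T_{2j+1}(t)}{\kappa(t)}\quad(j\ge0),\qquad
\lc=\inf_{d}\ \inf_{\mu:\,\av{\kappa}{\mu}>0}\frac{U(\mu)}{\av{\kappa}{\mu}}.
\end{equation}
None of these numbers depends on $d$.

\begin{proposition}\label{prop:thresholds}
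(i) If $k\ge2^{2j+1}e^\beta$, then $\lambda_0>\cdots>\lambda_j>0$ and
\[
\tau\lambda_j\le T_{2j+1}(1)\le e^\beta\beta^{2j+2}/(2j+2)!.
\]
The first inequality is an equality for all sufficiently small $\tau$. For $k=\infty$, it suffices that $\tau^2(\beta+2j+2)\le2$.

(ii) For every $k$, we have $c_0t_\tau^2\le\tau\lc\le\min\{\beta,\tau\lambda_0\}$, where $c_0=\beta^2e^{-4\beta}/8$.

(iii) For $k=\infty$, we have $\tau\lc\ge\min\{\beta t_\tau^2/4,\ \log(e^y-y)\}$, where $y=\beta t_\tau/2$.
\end{proposition}

\begin{theorem}[Staircase Law]\label{thm:main}
Fix $\beta,\tau,\lambda$, an integer $j\ge1$, and $k$ with $2^{2j+1}e^\beta\le k\le\infty$. There are constants $c,C,\alpha_0>0$ such that the following holds for all large $d$ and every $f$ with $J(f)\le\min J+cd^{-j}$.

(i) If $\lambda<\min\{\lambda_{j-1},\lc\}$, then
\[
K_\alpha(f)\ge c\alpha^2d^j\ \text{ for all }\alpha\in(0,1],\qquad \tau-\Lkm(f)\le Cd^{-j}.
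\]

(ii) If $\lambda_j<\lambda<\min\{\lambda_{j-1},\lc\}$, then also
\[
K_{\alpha_0}(f)\le Cd^j,\qquad \tau-\Lkm(f)\ge cd^{-j},\qquad
\mu_f\{u:cd^{-j}\le p_f(u)\le Cd^{-j}\}\ge\alpha_0.
\]
In particular, $K_\alpha(f)=\Theta(d^j)$ for every fixed $\alpha\in(0,\alpha_0]$.

(iii) If $\lambda>\lc$, then $K_{\alpha_0}(f)=1$. This part needs no condition on $k$.
\end{theorem}

For $k=\infty$, Proposition~\ref{prop:thresholds} gives $\lambda_j\downarrow0$ and $0<\lc\le\lambda_0$. The theorem then covers every $\lambda>0$ other than the thresholds themselves. For finite $k$ it covers the exponents up to about $\frac12\log_2(ke^{-\beta})$. Because the lower bound on $\lc$ is uniform in $k$, the interval in (ii) is nonempty for all large $j$ and all admissible $k$.

\begin{example}
Take $k=\infty$, $\beta=1$ and $\tau=1/2$. Proposition~\ref{prop:thresholds} gives
\[
\lambda_1=2(e-8/3)\approx0.1032,\qquad\lambda_2=2(e-163/60)\approx0.00323,\qquad\lc>0.21.
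\]
Thus $\lambda=0.2$ yields $\Theta(d)$ clusters, and every $\lambda\in[0.004,0.1]$ yields $\Theta(d^2)$ clusters. At $\lambda=0.003$ there are $\Omega(d^3)$.
\end{example}

\paragraph{Remark.}
(i) If $\lambda\ge\Lambda\tau$, Theorem~\ref{thm:finite} shows that the ball around a center contains no other center. Theorem~\ref{thm:main}(ii) then says that a minimizer sends a constant fraction of the data \emph{exactly} to $\Theta(d^j)$ points, each of mass $\Theta(d^{-j})$. All the conditions hold if $\lambda\tau$ is fixed in the interval $(T_{2j+1}(1),\min\{T_{2j-1}(1),c_0\})$ and $\tau$ is small.

(ii) The proof uses only $I(\mu_f)\le\min I+cd^{-j}$, so the law persists for finite data. Indeed, the empirical measure $\mu_n$ of $n$ draws from $\mu$ satisfies $\E I(\mu_n)\le I(\mu)+O(1/n)$, uniformly in $d$. For finite $k$ this follows by discarding repeated indices, and for $k=\infty$ by Jensen's inequality. Hence Theorem~\ref{thm:main} also holds for minimizers over $n\ge C'd^j$ equally likely points with $x^+=x$, where $C'$ is a large constant.

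\subsection{Clustered Spherical Designs}
Part (ii) of Theorem~\ref{thm:main} needs a competitor that beats $\sigma$ by order $d^{-j}$ as soon as $\lambda>\lambda_j$. It should match the moments of $\sigma$ up to degree $2j+1$, and pay the remainder $T_{2j+1}$ only on pairs in the same cluster. The usual way to cancel odd moments is to add antipodes. This is too expensive here: a cluster with internal inner product $t_0$ would pay an additional $T_{2j+1}(-t_0)>0$, and the bounds would not meet. The next theorem cancels the odd moments at arbitrarily small cost.

\begin{theorem}[Clustered Designs]\label{thm:design}
Fix $j\ge1$, $t_0\in(0,1)$ and $\epsilon>0$. For all large $d$ there are a probability measure $\nu_d$ on $\Sph$ and an integer $N_d=\Theta(d^j)$ with the following properties.

(i) Every polynomial of degree at most $2j+1$ has the same mean under $\nu_d$ and $\sigma$.

(ii) For every continuous $\varphi$ with $|\varphi(t)|\le At^{2j+2}$ on $[-1,1]$,
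\[
\limsup_{d\to\infty}\bigl|N_d\av{\varphi}{\nu_d}-\varphi(t_0)\bigr|\le A\epsilon.
\]
\end{theorem}

\paragraph{Association with Previous Results.}
To our knowledge, the number of clusters selected by this objective has not been studied. The closest results, and the ideas that we borrow, are the following.

(i) \citet{wang2026} compare the relaxed k-means loss with the intra-class discrepancy, but do not describe the minimizers of $J$. Without the penalty, \citet{wangisola2020} identify the uniform minimizer for $k=\infty$, and \citet{calder2025} exhibit symmetric discrete stationary configurations. In collapse theorems such as that of \citet{nguyen2026}, the centers come from given latent classes.

(ii) Distance penalties are known to fuse points in sum-of-norms clustering \citep{hocking2011}, and a truncated version was used by \citet{pan2013}. There the competing term ties each point to an observation, whereas here it is contrastive repulsion.

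(iii) Theorem~\ref{thm:finite} adapts the second-variation argument for pair energies \citep{bjorck1956,carrillo2017} to InfoNCE. For kernels with finitely many positive Gegenbauer coefficients, \citet{bilyk2021} bound the support of \emph{some} minimizer from above. Theorem~\ref{thm:main} gives two-sided bounds for \emph{every} minimizer of an energy that need not be a pair energy. Its part (i) is a linear programming bound in the tradition of \citet{delsarte1977} and \citet{cohn2007}, based on the moment inequality of \citet{sidelnikov1974}.

(iv) A design of strength $2j+1$ has $\Omega(d^j)$ points \citep{delsarte1977}. \citet{kuperberg2006} builds cubature formulas from BCH codes. \citet{dillon2025} obtains $O(d^j)$ points with signed weights, and $O(d^{t-1})$ points at strength $t$ with positive weights. Theorem~\ref{thm:design} keeps positive weights and attains the order $d^j$ by replacing points with clusters. We use the independent bits of \citet{abi1986} and the radial reweighting in \citet{dillon2025}. The odd moments are cancelled by the pseudorandom Cayley graphs without short odd cycles of \citet{alon1994}, in the general form described by \citet{krivelevich2006}.

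\section{On the Behaviors Induced by the Relaxed K-Means Loss}\label{sec:behaviors}

\subsection{Implications for Temperature and Internal Discrepancy}
At low temperature, condensation occurs before the steps with small $j$ are reached.

\begin{corollary}\label{cor:temperature}
Let $k=\infty$, and let $j\ge1$ satisfy $(\beta t_\tau)^{2j}/(2j)!\ge\beta$. If $\beta t_\tau^2\ge2$, one may take $j=\lfloor\beta t_\tau/2\rfloor$. For each $\lambda\ne\lc$ there is $\alpha_0>0$ such that, for large $d$, every minimizer satisfies $K_{\alpha_0}(f)=\Omega(d^j)$ if $\lambda<\lc$, and $K_{\alpha_0}(f)=1$ if $\lambda>\lc$.
\end{corollary}

For temperature $0.1$ and $\tau=1/2$, one may take $j=9$, since $8.75^{18}/18!>14$. No fixed weight other than possibly $\lc$ then gives a count of order $d,d^2,\ldots,d^8$.

Now let $y_x$ be a label in a finite set $\gT$. The internal discrepancy of \citet{wang2026} is
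\[
\Disc(f)=\E_x\bigl\|\E[f(x^+)\mid x]-\E[f(x)\mid y_x]\bigr\|.
\]
It is at most $R$ whenever $f(x^+)=f(x)$ almost surely.

\begin{corollary}\label{cor:disc}
Let $1\le k\le\infty$ and $\lambda<\lc$. For every $d$, every minimizer $f$ and every labeling,
\[
\Disc(f)\ge R\biggl(1-2e^{2\beta}\sqrt{\frac{|\gT|}{(1-\lambda/\lc)\,d}}\biggr).
\]
\end{corollary}

\paragraph{Remark.}
Below condensation, the penalty reduces the cluster count from exponential to polynomial on every step of the staircase. For a fixed number of classes, these clusters are still too fine to lower the internal discrepancy. In this regime, a substantial reduction has to come from something outside our setting, such as overlap between augmentations or a restricted function class.

\subsection{The Optimality of the Regularized Spectral Contrastive Loss}
The spectral contrastive loss \citep{haochen2021} is $L_{\mathrm{spec}}(f)=-2\E f(x)^\top f(x^+)+\E(f(x)^\top f(x^-))^2$. Its kernel is quadratic, so the remainder beyond degree three vanishes. Accordingly, only the first step survives.

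\begin{proposition}\label{prop:spec}
Let $\tau\le1$. If $0<\lambda\tau<R^4$, then $f$ minimizes $L_{\mathrm{spec}}+\lambda\Lkm$ if and only if $f(x^+)=f(x)$ almost surely and $\mu_f$ is uniform on an orthonormal basis of $\mathbb R^d$. If $\lambda\tau>R^4$, the same holds with $\mu_f$ a point mass.
\end{proposition}

An arbitrarily small weight thus turns the optimal spectral representation into a balanced one-hot code with $d$ values, up to rotation.

\section{Conclusion}
The relaxed k-means loss has an implicit number of clusters. With InfoNCE, this number is of the order of an integer power of the dimension, and the Taylor remainders of the kernel locate the jumps of the exponent. With the spectral contrastive loss it equals the dimension, until the representation collapses.

Our results concern unrestricted encoders under Assumption~\ref{ass:content}. They are asymptotic, and we do not claim numerical predictions at a particular $d$. We have not determined the count at the thresholds, a closed form for $\lc$, or whether $\alpha_0$ in Theorem~\ref{thm:main}(ii) can be taken close to one. The effect of overlapping augmentations also remains open.

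\appendix
\section{Proofs of Theorems, Lemmas and Propositions}\label{app:proofs}

\subsection{Basic Estimates for the InfoNCE Loss}
Write $M_n(\mu)=\av{t^n}{\mu}$ and $s_n=M_n(\sigma)$. Then $s_n=0$ for odd $n$, $s_2=1/d$, and $s_{2n}\le(2n-1)!!\,d^{-n}$. Put $\Delta_n=\int u^{\otimes n}d(\mu-\sigma)$. Since $\int(u^\top v)^nd\sigma(v)=s_n$ for every unit vector $u$,
\begin{equation}\label{eq:sidelnikov}
E_n(\mu):=M_n(\mu)-s_n=\|\Delta_n\|^2\ge0.
\end{equation}

\begin{lemma}\label{lem:derivatives}
If $k\ge2^{2j+1}e^\beta$, then $0<\psi^{(n)}\le\beta^ne^\beta$ on $[-1,1]$ for $1\le n\le2j+2$. Hence $a_n>0$ for these $n$, and $ct^{2i+2}\le T_{2i+1}(t)\le Ct^{2i+2}$ on $[-1,1]$ for $0\le i\le j$.
\end{lemma}
\begin{proof}
The case $k=\infty$ is immediate. Otherwise $\psi=k\log(1+w)+\text{const}$, where $w=e^{\beta t}/(e^\beta+k-1)<e^\beta/k\le2^{-2j-1}$. Thus $\psi^{(n)}=k\beta^n\sum_{i\ge1}(-1)^{i-1}i^{n-1}w^i$. The ratio of consecutive terms has modulus at most $2^{n-1}w<1$, so the sum lies in $(0,w]$. The last claim follows from the Lagrange form of the remainder.
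\end{proof}

\begin{lemma}\label{lem:coercive}
For every $k$, $d$ and $\mu$, we have $U(\mu)\ge c_0M_2(\mu)$ and $U(\sigma)\le\beta^2/(2d)$.
\end{lemma}
\begin{proof}
It suffices to treat finite $k$, since the case $k=\infty$ follows by the law of large numbers and bounded convergence. As in the stability analysis of \citet{wang2026}, write
\[
\xi^\top\nabla^2\ell\,\xi=\beta^2\Bigl(q_0\sum_{i=1}^kq_i\xi_i^2+\sum_{1\le i<l\le k}q_iq_l(\xi_i-\xi_l)^2\Bigr),
\]
where $q_0,\ldots,q_k$ are the softmax weights of $(\beta,\beta t_1,\ldots,\beta t_k)$. On $[-1,1]^k$ each is at least $e^{-2\beta}/(k+1)$. Taylor's formula at zero gives
\[
\ell(t)\ge\frac{\beta}{e^\beta+k}\sum_it_i+\frac{4c_0}{(k+1)^2}\Bigl(\sum_it_i^2+\sum_{i<l}(t_i-t_l)^2\Bigr).
\]
Substitute $t_i=u^\top v_i$ with $u,v_1,\ldots,v_k$ independent of law $\mu$. Let $\bar u=\int u\,d\mu$ and $V=\int(u^\top\bar u)^2d\mu$. Then $M_1=\|\bar u\|^2$, $V\le\min\{M_1,M_2\}$, and $\E(t_i-t_l)^2=2(M_2-V)$ for $i\ne l$. The last bracket therefore has mean at least $k^2(M_2-V)$. As $\beta/(e^\beta+1)\ge c_0$,
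\[
U(\mu)\ge\frac{\beta}{e^\beta+1}M_1+c_0(M_2-V)\ge c_0M_2.
\]
Finally, $1\le\av{e^{\beta t}}{\sigma}\le e^{\beta^2/(2d)}$ by the bounds on $s_n$. Jensen's inequality gives $U(\sigma)\le\log\av{e^{\beta t}}{\sigma}$.
\end{proof}

The next lemma replaces $I$ by the pair energy
\[
P(\mu)=\av{\psi-\lambda\kappa}{\mu}-\av{\psi}{\sigma}.
\]
We need to resolve differences of order $d^{-j}$, so the error must be small relative to the excess moments.

\begin{lemma}\label{lem:linear}
Let $m=2j+2$ and $\gE(\mu)=\sum_{n=1}^mE_n(\mu)$. For every $\mu$,
\[
|I(\mu)-U(\sigma)-P(\mu)|\le CM_2(\mu)^{1/2}\bigl(\gE(\mu)+d^{-j-1}\bigr).
\]
\end{lemma}
\begin{proof}
Let $\pi_0=\sigma^u$, which does not depend on $u$, so that $U(\sigma)=F(\pi_0)$. For a probability measure $\pi$ on $[-1,1]$, put
\[
D(\pi)=s_m+\sum_{n=1}^m\Bigl|\int t^nd(\pi-\pi_0)\Bigr|.
\]
Let $\|\varphi\|_{C^m}=\max_{n\le m}\sup|\varphi^{(n)}|$, and expand $\varphi$ to degree $m-1$ at zero. Since $m$ is even, the remainder has modulus at most $\|\varphi\|_{C^m}t^m/m!$. Also $\int t^md(\pi+\pi_0)=\int t^md(\pi-\pi_0)+2s_m$. Hence
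\begin{equation}\label{eq:dual}
\Bigl|\int\varphi\,d(\pi-\pi_0)\Bigr|\le\|\varphi\|_{C^m}D(\pi).
\end{equation}

Consider $F(\pi_s)$ along $\pi_s=\pi_0+s(\pi-\pi_0)$, $s\in[0,1]$. Its derivative at zero is $\int\psi_d\,d(\pi-\pi_0)$, where
\[
\psi_d(t)=k\int\ell(t,t_2,\ldots,t_k)\,d\pi_0^{\otimes(k-1)}\quad(k<\infty),\qquad
\psi_d=\psi/\av{e^{\beta t}}{\sigma}\quad(k=\infty).
\]
For finite $k$ we have $\psi(t)=k\ell(t,0,\ldots,0)$. Since $\int|t|\,d\pi_0\le d^{-1/2}$, in both cases $\|\psi_d-\psi\|_{C^m}\le Cd^{-1/2}$.

For finite $k$, the second derivative of $F(\pi_s)$ is $k(k-1)$ times the integral of $\int\ell\,d\pi_s^{\otimes(k-2)}$ against $(\pi-\pi_0)^{\otimes2}$. Applying \eqref{eq:dual} in each of the two variables bounds its modulus by $CD(\pi)^2$. For $k=\infty$ it equals $-\bigl(\int e^{\beta t}d(\pi-\pi_0)\big/\int e^{\beta t}d\pi_s\bigr)^2$, which obeys the same bound. Thus
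\[
\Bigl|F(\pi)-F(\pi_0)-\int\psi_d\,d(\pi-\pi_0)\Bigr|\le CD(\pi)^2.
\]
Take $\pi=\mu^u$ and integrate over $u\sim\mu$. The averaged law $\int\mu^ud\mu(u)$ has $D=s_m+\gE(\mu)$ by \eqref{eq:sidelnikov}. Using \eqref{eq:dual} for $\psi_d-\psi$, we obtain
\[
|I(\mu)-U(\sigma)-P(\mu)|\le Cd^{-1/2}\bigl(s_m+\gE(\mu)\bigr)+C\int D(\mu^u)^2d\mu(u).
\]
Now $\int t^nd(\mu^u-\pi_0)=\langle u^{\otimes n},\Delta_n\rangle$, and the Cauchy--Schwarz inequality gives
\[
\int\langle u^{\otimes n},\Delta_n\rangle^2d\mu(u)=\Bigl\langle\int u^{\otimes2n}d\mu,\ \Delta_n\otimes\Delta_n\Bigr\rangle\le M_{2n}^{1/2}E_n\le M_2^{1/2}E_n.
\]
Hence $\int D(\mu^u)^2d\mu\le C(s_m^2+M_2^{1/2}\gE)$. The claim follows from $M_2\ge1/d$ and $s_m\le Cd^{-j-1}$.
\end{proof}

\subsection{The Emergence of Centers}

\subsubsection{Proof of Lemma~\ref{lem:reduction}}
\begin{proof}
The loss is strictly decreasing in $f(x)^\top f(x^+)$. This inner product is at most $\beta$, with equality exactly when $f(x^+)=f(x)$. Hence $\Lcon(f)\ge U(\mu_f)$, with equality exactly when $f(x^+)=f(x)$ almost surely. Every $\mu$ is the image of the uniform law on $[0,1]$ under a measurable map $\phi$. The representation $f=R\phi\circ z$ has $\mu_f=\mu$ and attains equality. Finally, $I$ is weakly continuous on the compact set of probability measures on $\Sph$.
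\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:finite}}
\begin{proof}
Let $\mu$ minimize $I$, and take $u\ne v$ in its support. Put $h=u-v$ and $r=\|h\|$. Let $\nu_\epsilon$ be the difference of the normalized restrictions of $\mu$ to the $\epsilon$-balls around $u$ and $v$. For small $|s|$, the measure $\mu+s\nu_\epsilon$ is a probability measure, so the second derivative of $I$ in this direction is nonnegative. That derivative is the integral of a fixed continuous kernel against $\nu_\epsilon^{\otimes2}$. Letting $\epsilon\to0$ gives, for $\nu=\delta_u-\delta_v$,
\begin{equation}\label{eq:second}
4\lambda\min\{r,\tau\}\le U''(\mu)[\nu,\nu].
\end{equation}

For finite $k$, the terms of $U''$ in which both copies of $\nu$ act on negatives are nonpositive. Indeed, they are integrals of $\partial_1\partial_2\ell=-\beta^2q_1q_2$ over squares. For $k=\infty$, the corresponding term is minus the integral of a square. Therefore $U''(\mu)[\nu,\nu]\le2\iint\Phi\,d\nu\,d\nu$, where for $a,b$ in the unit ball
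\[
\Phi(a,b)=k\int\ell(a^\top b,a^\top v_2,\ldots,a^\top v_k)\,d\mu^{\otimes(k-1)}
\quad\text{or}\quad
\Phi(a,b)=\frac{e^{\beta a^\top b}}{\int e^{\beta a^\top w}d\mu(w)},
\]
according as $k$ is finite or infinite.

The double integral is the mean of $\partial_a\partial_b\Phi[h,h]$ over $a,b$ on the segment $[v,u]$. Direct differentiation expresses this derivative as an average of terms
\[
W\bigl(\beta r^2+\beta^2(a^\top h)\,(b-w)^\top h\bigr),\qquad0\le W\le e^{2\beta},\quad\|w\|\le1.
\]
Here $W=kq_1$ or $W=\Phi$, and $w$ is the softmax-weighted sum of the negatives. On the segment, $|a^\top h|\le r^2/2$, and $|(b-w)^\top h|\le4$. Each term is thus at most $2\Lambda r^2$. By \eqref{eq:second}, $\lambda\min\{r,\tau\}\le\Lambda r^2$. So $r\ge\min\{\tau,\lambda/\Lambda\}$, and the support is finite by compactness.
\end{proof}

\subsection{Clustered Spherical Designs}
For a power of two $q$, let $\chi(x)=(-1)^{\operatorname{Tr}x}$ be the canonical additive character of $\F_q$. Let $V_n(q)$ be the additive group of the $q^n$ polynomials $\sum_{i=1}^nb_iX^{2i-1}$ over $\F_q$. We use four classical facts.
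\begin{enumerate}
\item[(F1)] For $b$ uniform in $V_n(q)$, the signs $\chi(b(x))$, $x\in\F_q^*$, are unbiased and $2n$-wise independent. Indeed, suppose that the product over a nonempty set $X$ with $|X|\le2n$ has nonzero mean. Then $\sum_{x\in X}x^i=0$ for odd $i<2n$, and by squaring for all $1\le i\le2n$. This contradicts the Vandermonde determinant.
\item[(F2)] If a polynomial $b$ over $\F_q$ has odd degree $n$, then $|\sum_{x\in\F_q}\chi(b(x))|\le(n-1)\sqrt q$. This is Weil's bound \citep[Theorem 5.38]{lidl1997}.
\item[(F3)] If $m_0=1$ and the matrix $(m_{a+b})_{0\le a,b\le j}$ is positive definite, then $m_0,\ldots,m_{2j}$ are the moments of a finitely supported probability measure on $\mathbb R$ \citep{curto1991}.
\item[(F4)] A sum of $n$ variables in $[-B,B]$ deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2nB^2)}$, if the variables are independent or are sampled without replacement from a finite population \citep{hoeffding1963}.
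\end{enumerate}

The following lemma is the construction of \citet{alon1994}, in the form that we need.

\begin{lemma}\label{lem:alon}
For $j\ge1$ and $\epsilon>0$, there are a finite $\F_2$-vector space $\Gamma$ and characters $\xi_1,\ldots,\xi_m:\Gamma\to\{\pm1\}$ with two properties. First, for odd $n\le2j+1$, every product of $n$ of them, with repetitions allowed, has mean zero on $\Gamma$. Second, their average $\theta=\frac1m\sum_i\xi_i$ satisfies $\sum_{\omega\ne0}\theta(\omega)^{2j+2}\le\epsilon$.
\end{lemma}
\begin{proof}
Take $\Gamma=V_{2j+1}(q)$ and $W_\pm=\{x\in\F_q^*:\chi(x^{4j+3})=\pm1\}$. For $\omega\in\Gamma$,
\[
\sum_{x\in W_\pm}\chi(\omega(x))=\frac12\sum_{x\ne0}\bigl[\chi(\omega(x))\pm\chi(\omega(x)+x^{4j+3})\bigr].
\]
By (F2), as $q\to\infty$ this is $q/2+O(\sqrt q)$ for $\omega=0$, and $O(\sqrt q)$ otherwise. Use the characters $\omega\mapsto\chi(\omega(x))\chi(\omega(y))$, indexed by $(x,y)\in W_+\times W_-$.

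A product of $n\le2j+1$ of them involves at most $4j+2$ points. If $n$ is odd, some point of $W_+$ occurs an odd number of times, so the mean vanishes by (F1). The average $\theta(\omega)$ is the product of the averages over $W_+$ and $W_-$. It is therefore $O(1/q)$ for $\omega\ne0$. Hence $\sum_{\omega\ne0}\theta(\omega)^{2j+2}\le q^{2j+1}\cdot O(q^{-2j-2})$, which is at most $\epsilon$ for large $q$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:design}}
\begin{proof}
Fix $\Gamma$, $\xi_i$ and $\theta$ from Lemma~\ref{lem:alon}. They do not depend on $d$. Repeat the characters cyclically to obtain $\xi_1,\ldots,\xi_d$, so that $\frac1d\sum_{i\le d}\xi_i=\theta+O(1/d)$.

\emph{Step 1: a noise that corrects the moments.}
Let $S$ be the sum of $H$ independent uniform signs, divided by $\sqrt H$. Its cumulants $\operatorname{cum}_n(S)$ of each order $n\ge3$ tend to zero as $H\to\infty$. Prescribe a mean $0$, a variance $1-t_0$, and cumulants $-t_0^{n/2}\operatorname{cum}_n(S)$ for $3\le n\le2j$. The associated moments tend to those of $\mathcal N(0,1-t_0)$, so their Hankel matrix is positive definite for large $H$. Fix such an $H$. By (F3), some bounded variable $Z$ has these cumulants. If $Z$ is independent of $S$, then $\sqrt{t_0}S+Z$ has standard Gaussian moments up to order $2j$.

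\emph{Step 2: the cluster centers.}
Let $Q$ be the power of two with $dH<Q\le2dH$. Given distinct points $x_{il}\in\F_Q^*$ and signs $e_{il}$, for $i\le d$ and $l\le H$, define
\[
S_i(b)=H^{-1/2}\sum_{l=1}^He_{il}\,\chi(b(x_{il})),\qquad b\in V_j(Q).
\]
We claim that the points and signs can be chosen so that, for all $\omega\in\Gamma$ and $b,b'\in V_j(Q)$,
\begin{equation}\label{eq:centers}
\frac1d\sum_{i=1}^d\xi_i(\omega)S_i(b)S_i(b')=\theta(\omega)\mathbb I(b=b')+O(d^{-1/4}).
\end{equation}
Choose the points as a uniformly random injection and the signs independently and uniformly. Expand $\sum_i\xi_i(\omega)S_i(b)S_i(b')$ over pairs $(l,l')$.

Given the points, the terms with $l\ne l'$ form a sum over $i$ of independent centered variables bounded by $H$. The terms with $l=l'$ sum to $H^{-1}\sum_{i,l}\xi_i(\omega)\chi((b+b')(x_{il}))$. If $b=b'$, this is $d\theta(\omega)+O(1)$. If $b\ne b'$, split the sum according to the sign of $\xi_i(\omega)$. Each part is a sample without replacement from a population of signs whose mean is $O(Q^{-1/2})$, by (F2).

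By (F4), each of these random sums is within $d^{3/4}$ of its mean, except with probability $e^{-\Omega(\sqrt d)}$. A union bound over the $O(d^{2j})$ triples $(\omega,b,b')$ proves the claim. Fix such a choice.

\emph{Step 3: the measure and its moments.}
Draw $\omega\in\Gamma$ and $b\in V_j(Q)$ uniformly, and draw copies $Z_1,\ldots,Z_d$ of $Z$, all independently. Put
\[
h_i=\sqrt{t_0}\,S_i(b)+Z_i,\qquad g_i=\xi_i(\omega)h_i,\qquad w=\frac{\|g\|^{2j}}{\E\|g\|^{2j}}.
\]
Define $\nu_d$ by $\int\phi\,d\nu_d=\E[w\,\phi(g/\|g\|)]$, where $g=0$ contributes zero. Let $N_d=|\Gamma|Q^j=\Theta(d^j)$.

Given the $Z_i$, a polynomial of degree at most $2j$ in $h$ has degree at most $2j$ in the signs $\chi(b(x_{il}))$. By (F1), its mean is the same as for fully independent signs. By Step 1, $h$ therefore has the moments of $\mathcal N(0,\mathrm{Id})$ up to degree $2j$. In particular, $\E\|g\|^{2j}=d(d+2)\cdots(d+2j-2)$.

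Since $\|g\|=\|h\|$ and $\omega$ is independent of $h$, a monomial $u^\zeta$ of degree $n$ satisfies
\[
\int u^\zeta d\nu_d=\E\Bigl[\prod_i\xi_i(\omega)^{\zeta_i}\Bigr]\cdot\frac{\E[h^\zeta\|h\|^{2j-n}]}{\E\|h\|^{2j}}.
\]
The second factor has modulus at most one. For odd $n\le2j+1$, the first factor vanishes by Lemma~\ref{lem:alon}. For even $n\le2j$, the second factor involves only polynomials of degree $2j$, so it equals its Gaussian value $\int u^\zeta d\sigma$. This value is zero unless every $\zeta_i$ is even, and then the first factor is one. This proves (i).

\emph{Step 4: pair statistics.}
Take an independent copy, denoted by primes, and condition on $(\omega,b,\omega',b')$. Each of $\|g\|^2$, $\|g'\|^2$ and $g^\top g'$ is a sum of $d$ independent bounded variables. By \eqref{eq:centers}, their means are $d$, $d$ and $dt_0\theta(\omega+\omega')\mathbb I(b=b')$, each up to $O(d^{3/4})$. By (F4), outside an event of conditional probability $e^{-\Omega(\sqrt d)}$,
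\[
ww'=1+O(d^{-1/4}),\qquad t:=\frac{g^\top g'}{\|g\|\|g'\|}=t_0\,\theta(\omega+\omega')\,\mathbb I(b=b')+O(d^{-1/4}).
\]
The coordinates of $g$ are bounded, so $w$ is bounded. The exceptional event thus contributes $o(d^{-j})$ to $\av{\varphi}{\nu_d}=\E[ww'\varphi(t)]$.

Outside it, the pairs with $b\ne b'$ have $|\varphi(t)|\le Cd^{-1/2}t^{2j}$. By (i), their contribution has modulus at most $Cd^{-1/2}s_{2j}=o(d^{-j})$. The event $b=b'$ has probability $Q^{-j}$, and $\omega+\omega'$ is uniform and independent of it. By uniform continuity of $\varphi$,
\[
N_d\av{\varphi}{\nu_d}\longrightarrow\sum_{\omega\in\Gamma}\varphi(t_0\theta(\omega)).
\]
The term $\omega=0$ is $\varphi(t_0)$. The remaining terms have total modulus at most $A\epsilon$ by Lemma~\ref{lem:alon}.
\end{proof}

\subsection{Sharp Thresholds for the Cluster Count}

\subsubsection{Proof of Proposition~\ref{prop:thresholds}}
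\begin{proof}
(i) Let $0\le i\le j$. By Lemma~\ref{lem:derivatives}, $T_{2i+1}/\kappa$ is positive and continuous on $(t_\tau,1]$, and tends to infinity at $t_\tau$. So its infimum is attained and positive. For $i\ge1$ and $t>0$, we have $T_{2i-1}(t)-T_{2i+1}(t)=a_{2i}t^{2i}+a_{2i+1}t^{2i+1}>0$, whence $\lambda_{i-1}>\lambda_i$. Taking $t=1$ and using the Lagrange remainder gives the displayed bounds.

Write $T=T_{2j+1}$ and $B=\max_{[0,1]}|T'|$. If $B\tau^2\le2T(1)$ and $0\le r<\tau$, then
\[
T(1-r^2/2)\ge T(1)-Br^2/2\ge T(1)(1-r/\tau),
\]
so the infimum is attained at $t=1$. For $k=\infty$, we have $B=T'(1)=\beta T(1)+\beta^{2j+2}/(2j+1)!\le(\beta+2j+2)T(1)$.

(ii) The lower bound follows from Lemma~\ref{lem:coercive} and $\kappa(t)\le\tau t^2/t_\tau^2$. A point mass has $U\le\beta$ and $\av{\kappa}{\mu}=\tau$, so $\tau\lc\le\beta$.

Next fix $t\in(t_\tau,1]$. Let $v_1,\ldots,v_n$ be the unit vertices of a centered regular simplex, and let $e_1,\ldots,e_m$ be orthonormal. Take $\mu$ uniform on the vectors $(\sqrt t\,v_a,\sqrt{1-t}\,e_b)$. As $m\to\infty$, the law $\mu^u$ is the same for all $u$ in the support and tends to
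\[
\pi=\tfrac1n\delta_t+\bigl(1-\tfrac1n\bigr)\delta_{-t/(n-1)}.
\]
We have $\int\kappa\,d\pi=\kappa(t)/n$ and, as $n\to\infty$, $F(\pi)=(\psi(t)-a_1t)/n+O(n^{-2})$. For $k=\infty$ this is an expansion of the logarithm. For finite $k$, the event that no negative equals $t$ contributes $-a_1t/n+O(n^{-2})$. The event that exactly one does contributes $\psi(t)/n+O(n^{-2})$, and the rest has probability $O(n^{-2})$. Thus $\lc\le T_1(t)/\kappa(t)$ for every $t$, that is, $\lc\le\lambda_0$.

(iii) Let $\bar u=\int u\,d\mu$ and $w=\beta u^\top(v-\bar u)$. Since $w$ has mean zero in $v$,
\[
U(\mu)=\beta\|\bar u\|^2+\int\log\Bigl(1+\int(e^w-1-w)\,d\mu(v)\Bigr)d\mu(u).
\]
Both terms are nonnegative. If $\|\bar u\|\ge t_\tau/2$, the first is at least $\beta t_\tau^2/4$, while $\av{\kappa}{\mu}\le\tau$. Otherwise $w\ge y$ on the $\tau$-ball around $u$, whose mass we denote by $p(u)$. By concavity, the logarithm is then at least $p(u)\log(e^y-y)$. Since $\av{\kappa}{\mu}\le\tau\int p\,d\mu$, the claim follows.
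\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\mu=\mu_f$. By Lemma~\ref{lem:reduction}, $I(\mu)\le\min I+cd^{-j}$, and we take $c\le1$. For $n\in\{2j-1,2j+1\}$, the definition of $T_n$ gives, for every measure $\mu$,
\begin{equation}\label{eq:split}
P(\mu)=\sum_{i=1}^na_iE_i(\mu)+\av{T_n-\lambda\kappa}{\mu}-\av{T_n}{\sigma}.
\end{equation}

\emph{Part (i).}
Comparison with $\sigma$ and the definition of $\lc$ give
\begin{equation}\label{eq:apriori}
(1-\lambda/\lc)\,U(\mu)\le I(\mu)\le U(\sigma)+cd^{-j}.
\end{equation}
By Lemma~\ref{lem:coercive}, $M_2(\mu)\le C/d$. Since $\lambda<\lambda_{j-1}$, Lemma~\ref{lem:derivatives} gives
\begin{equation}\label{eq:pointwise}
T_{2j-1}(t)-\lambda\kappa(t)\ge(1-\lambda/\lambda_{j-1})T_{2j-1}(t)\ge c_1t^{2j}\qquad(-1\le t\le1)
\end{equation}
for some $c_1>0$. Let $X=\sum_{i=1}^{2j-1}E_i(\mu)+M_{2j}(\mu)$. For $n\ge2j$ we have $E_n\le M_n\le M_{2j}$, so $\gE(\mu)\le3X$. Apply \eqref{eq:split} with $n=2j-1$ for a lower bound, and Lemma~\ref{lem:linear} for an upper bound:
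\[
c_2X-Cd^{-j}\le P(\mu)\le d^{-j}+Cd^{-1/2}(3X+d^{-j-1}).
\]
For large $d$ the term in $X$ on the right can be absorbed. Therefore
\begin{equation}\label{eq:moments}
M_{2j}(\mu)+\gE(\mu)\le Cd^{-j},\qquad I(\mu)-U(\sigma)=P(\mu)+O(d^{-j-1/2}).
\end{equation}
Markov's inequality now gives
\begin{equation}\label{eq:ballmass}
\tau^{-1}\av{\kappa}{\mu}\le\int p_f\,d\mu\le t_\tau^{-2j}M_{2j}(\mu)\le C_1d^{-j}.
\end{equation}

Suppose that $K$ balls with centers $z_i\in\Sph$ cover mass at least $\alpha$. Split their union into disjoint sets $A_i$, with $A_i$ inside the $i$th ball. Then
\[
M_{2j}(\mu)\ge\sum_i\Bigl\|\int_{A_i}u^{\otimes2j}d\mu\Bigr\|^2\ge\sum_i\Bigl(\int_{A_i}(z_i^\top u)^{2j}d\mu\Bigr)^2\ge t_\tau^{4j}\sum_i\mu(A_i)^2\ge\frac{t_\tau^{4j}\alpha^2}{K}.
\]
Together with \eqref{eq:moments} and \eqref{eq:ballmass}, this proves (i).

\emph{Part (ii): the gain over the uniform law.}
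Let $\varphi=T_{2j+1}-\lambda\kappa$. Since $\kappa$ vanishes near zero, $|\varphi(t)|\le At^{2j+2}$ for some $A$. Since $\lambda>\lambda_j$ and $\varphi$ is continuous, there is $t_0\in(t_\tau,1)$ with $\varphi(t_0)<0$. Take $\nu_d$ from Theorem~\ref{thm:design} with $\epsilon=|\varphi(t_0)|/(2A)$.

We have $E_i(\nu_d)=0$ for $i\le2j+1$, and $T_{2j+1}\ge0$. By \eqref{eq:split} with $n=2j+1$, there is $\gamma>0$ such that, for large $d$,
\[
P(\nu_d)\le\av{\varphi}{\nu_d}\le-4\gamma d^{-j}.
\]
Moreover, $M_2(\nu_d)=1/d$ and $\gE(\nu_d)\le M_{2j}(\nu_d)=s_{2j}$. Lemma~\ref{lem:linear} gives $I(\nu_d)-U(\sigma)=P(\nu_d)+O(d^{-j-1/2})$. Take $c\le\gamma$. Comparing $\mu$ with $\nu_d$ and using \eqref{eq:moments}, we obtain
\begin{equation}\label{eq:gain}
P(\mu)\le-3\gamma d^{-j}+O(d^{-j-1/2}).
\end{equation}

\emph{Part (ii): the gain cannot come from a small set.}
Fix $\eta\in(0,1)$ with $2\eta\,a_{2j}(2j-1)!!\le\gamma$. Let $G=\{u:p_f(u)\le C_1d^{-j}/\eta\}$. By \eqref{eq:ballmass}, $\mu(G)\ge1-\eta$.

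In \eqref{eq:split} with $n=2j-1$, drop the nonnegative sum. By \eqref{eq:pointwise}, we may also drop all pairs outside $G\times G$. On $G\times G$, use $T_{2j-1}(t)\ge a_{2j}t^{2j}+a_{2j+1}t^{2j+1}$, and apply \eqref{eq:sidelnikov} to $\mu$ conditioned on $G$. As $\av{T_{2j-1}}{\sigma}=a_{2j}s_{2j}+O(d^{-j-1})$, this gives
\[
P(\mu)\ge-\bigl(1-\mu(G)^2\bigr)a_{2j}s_{2j}-\lambda\iint_{G\times G}\kappa\,d\mu\,d\mu-O(d^{-j-1}).
\]
The first term is at least $-\gamma d^{-j}$. By \eqref{eq:gain}, for large $d$,
\[
\iint_{G\times G}\kappa\,d\mu\,d\mu\ge\frac{\gamma}{\lambda}d^{-j}.
\]
This is the lower bound on $\tau-\Lkm(f)$. It also gives $\int_Gp_f\,d\mu\ge2c_3d^{-j}$, where $c_3=\gamma/(2\lambda\tau)$.

Let $G'=\{u\in G:p_f(u)\ge c_3d^{-j}\}$. Then $\int_{G'}p_f\,d\mu\ge c_3d^{-j}$, so $\mu(G')\ge c_3\eta/C_1=:2\alpha_0$. On $G'$ the ball masses have the required upper and lower bounds. Finally, draw $\lceil d^j/c_3\rceil$ centers independently from $\mu$. Each point of $G'$ lies within distance less than $\tau$ of some center with probability at least $1-e^{-1}>1/2$. Some choice of centers therefore covers mass at least $\alpha_0$.

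\emph{Part (iii).}
Since $\lambda>\lc$, a measure in some fixed dimension has $I=-2\gamma'<0$. It embeds in every larger dimension with the same value. Hence $I(\mu)\le-\gamma'$ for large $d$. As $U(\mu)\ge0$, we get $\lambda\tau\int p_f\,d\mu\ge\lambda\av{\kappa}{\mu}\ge\gamma'$. Some ball therefore has mass at least $\gamma'/(\lambda\tau)$.
\end{proof}

\subsection{The Behaviors Induced by the Relaxed K-Means Loss}

\subsubsection{Proof of Corollary~\ref{cor:temperature}}
\begin{proof}
For $t>t_\tau$ we have $T_{2j-1}(t)\ge(\beta t_\tau)^{2j}/(2j)!\ge\beta$ and $\kappa(t)\le\tau$. Hence $\lambda_{j-1}\ge\beta/\tau\ge\lc$, and parts (i) and (iii) of Theorem~\ref{thm:main} apply. Now suppose that $\beta t_\tau^2\ge2$, and put $x=\beta t_\tau>2$ and $j=\lfloor x/2\rfloor$. The terms $x^n/n!$ are nondecreasing for $n\le x$, so $x^{2j}/(2j)!\ge x^2/2\ge\beta$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:disc}}
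\begin{proof}
For a minimizer, \eqref{eq:apriori} holds with $c=0$, for every $k$ and $d$. Lemma~\ref{lem:coercive} gives $M_2(\mu_f)\le4e^{4\beta}/((1-\lambda/\lc)d)$. Let $m_y=\E[u(x)\mid y_x=y]$, and let $\Pi$ be the orthogonal projection onto the span of these means. By Jensen's and the Cauchy--Schwarz inequalities,
\[
\E\|m_{y_x}\|^2\le\E\|\Pi u\|^2=\langle\Pi,\E uu^\top\rangle\le\sqrt{|\gT|\,M_2(\mu_f)}.
\]
Since $f(x^+)=f(x)$ almost surely,
\[
\Disc(f)=R\,\E\|u-m_{y_x}\|\ge R\,\E\,u^\top(u-m_{y_x})=R\bigl(1-\E\|m_{y_x}\|^2\bigr).\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:spec}}
\begin{proof}
For $0<r<\tau\le1$, we have $(1-r^2/2)^2>1-r^2>1-r/\tau$. Hence $\kappa(t)\le\tau t^2$ on $[-1,1]$, with equality only at $t\in\{0,1\}$. Up to a constant, the objective is
\[
\E\|f(x)-f(x^+)\|^2+\lambda\av{\tau t^2-\kappa}{\mu_f}+(R^4-\lambda\tau)M_2(\mu_f).
\]
The first two terms are nonnegative. The second vanishes exactly when the support of $\mu_f$ is orthonormal, in which case $M_2=\sum_ip_i^2$ for the masses $p_i$ of its points. In general $1/d\le M_2\le1$. On an orthonormal support, $M_2=1/d$ exactly for the uniform law on a basis, and $M_2=1$ exactly for a point mass. By Assumption~\ref{ass:content}, either law is realized with $f(x^+)=f(x)$. The three terms can thus be minimized simultaneously, and the minimizers are as stated.
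\end{proof}

\end{document}
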